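# Universal Gradient Starvation: A Proclivity Shared by Every Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

*Gradient starvation* is the failure of a network to learn a predictive feature because a stronger one is present. It has been attributed to the cross-entropy loss and analyzed mostly in linearized or shallow networks. We study it for an arbitrary network behind a dense first layer, trained with an arbitrary per-example loss.

We first determine exactly which data distributions starve all such models at the optimum of the weight-decayed objective. The answer is a single number computed from the data. We then prove that starvation holds along the training trajectory. For every smooth model, a strong shortcut prevents noisy gradient descent from amplifying a weak feature, even one that is more predictive than the shortcut. A feature that is learned in time $O(\log d)$ on its own stays undiscovered for time $d^{1/3-o(1)}$ without weight decay, and for any polynomial time with it. Finally, we show that a penalty on the logits, which was proposed as a remedy, can make starvation permanent where cross-entropy recovers.

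## 1 Introduction

In 2018, a study of pneumonia detectors found that a network could tell which hospital had taken a chest radiograph, in part from a metal token in the corner of the image [20]. Since disease rates differed between hospitals, the token was a useful predictor. The concern with such a marker is that it may keep a network from learning to read the lungs.

Pezeshki et al. [14] formalized this effect under the name *Gradient Starvation* (GS), a term from [18]. They considered a linearized network with two weakly coupled features, trained with ridge-regularized cross-entropy. They showed that strengthening one feature lowers the optimal response to the other, and proposed a penalty on the logits, *Spectral Decoupling* (SD), as a remedy. Their work leaves two questions open. Under exactly what conditions are features lost by networks that are not linearized? Can a better loss bring them back?

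Our contributions are as follows.

- We give a necessary and sufficient condition on the data for starvation to occur at the optimum of every model with a dense first layer (Thm. 1). When it holds strictly, the weights on the weak features are exactly zero.
- We bound the weak weights along the whole path of noisy gradient descent, for every smooth model, with or without weight decay (Thm. 2). All layers are trained, and the shortcut may be noisy and sometimes wrong. We assume neither Gaussian data nor convergence of training.
- We show that SD makes starved solutions stable (Thm. 3). We also give a network in which cross-entropy learns a feature that SD never learns (Prop. 2).

We begin with a one-neuron example, then state the results, apply them, and discuss related work. Proofs are in App. A.

## 2 Universal Starvation: A simple example

Let $y=\pm1$ with equal probability. The strong feature is a marker: $s=\Delta e_1$ if $y=1$, and $s=\Delta e_2$ otherwise. The weak feature $u$ is a random sign if $y=1$, and zero otherwise. Each feature determines the label.

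Take one neuron $h=w_+s_1+w_-s_2+wu+b$, with output $f=-\cos h$ and loss $1-yf$. Writing $h_\pm=\Delta w_\pm+b$, the expected loss is
$$1+\tfrac12\left(\cos h_+\cos w-\cos h_-\right).$$
Without the marker ($\Delta=0$), gradient flow from $b=0$ and $w=\varepsilon$ follows $\dot w=\frac12\sin w$. The neuron classifies perfectly after time $O(\log(1/\varepsilon))$.

With the marker, $\dot w=\frac12\cos h_+\sin w$. The weak weight grows only while the positive class sits near a hilltop of the loss, where it pays to split the class in two. But the marker can move the whole class off the hill, and it does so $\Delta^2$ times faster. After that, $w$ shrinks. Neither cross-entropy nor the particular activation is essential to this mechanism.

### 2.1 Consequences of Universal Starvation

**Failure under shift.** If the weights on $u$ vanish, changing the marker changes the prediction regardless of what $u$ says.

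**Nothing left to probe.** Every hidden layer is then a function of $s$ alone, so retraining the last layer [7] cannot recover $u$.

**Limits of loss design.** Squared loss, label smoothing, SD and per-example activation penalties all fall under our results.

## 3 Theoretical Results

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm.

### 3.1 Problem Setup and Universal Starvation Definition

Let $(x,y)$ be a random example, where $x=(s,u)\in\mathbb R^p\times\mathbb R^q$, $d=p+q$, and $y$ lies in a finite set. We call $s$ the strong features and $u$ the weak features. A **model** consists of a width $m$ and a measurable function $\psi\ge0$. Its objective is
$$F(W,b,\theta)=\mathbb E\,\psi(Wx+b,\,y;\,\theta)+\frac\lambda2\|W\|^2,\qquad W=(W_s,W_u)\in\mathbb R^{m\times d}.\tag{1}$$
The function $\psi$ contains all later layers, the loss, any penalty on the later parameters $\theta$, and any averaging over hidden dropout. Let $F_s$ be the infimum of $F$ subject to $W_u=0$.

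**Definition 1 (Universal Starvation).** Fix $\lambda>0$. We say that $s$ *universally starves* $u$ if $\inf F=F_s$ for every model.

**Definition 2 (Starvation Ratio).** A *simulator* is a random pair $(P,r)\in\mathbb R^{d\times p}\times\mathbb R^d$, independent of $(x,y)$, such that $(Ps+r,y)$ has the same law as $(x,y)$. The *starvation ratio* is
$$\kappa=\inf\left\{t\ge0:\ \text{some simulator has }\ \mathbb E\,PP^\top\preceq\operatorname{diag}(I_p,\,tI_q)\right\},$$
with $\inf\emptyset=\infty$.

Thus $\kappa$ measures how cheaply a random affine function of the strong features can imitate the weak ones. It depends only on the data.

### 3.2 Universal Starvation Regime

**Theorem 1 (Exact Criterion).** *For every law of $(x,y)$ and every $\lambda>0$, $s$ universally starves $u$ if and only if $\kappa\le1$. More precisely:*

*(a) If $\kappa\le1$, then for every model and all parameters,*
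$$F(W,b,\theta)\ge F_s+\frac\lambda2(1-\kappa)\|W_u\|^2.\tag{2}$$

*(b) If $\kappa>1$, then some model has $\inf F<F_s$. Its $\psi$ can be taken bounded and continuous, and equal to the cross-entropy of a fixed softmax head with one spare class.*

When $\kappa<1$, every minimizer with finite objective has $W_u=0$, however small $\lambda$ is. The ratio is easy to bound when the strong features are categorical.

**Proposition 1 (Categorical Shortcuts).** *Suppose that $x$ has finite second moments.*

*(a) Suppose that $s$ takes affinely independent values $s_1,\dots,s_K$, that $y$ and $u$ are independent given $s$, and that $\mathbb E[u\mid s]=0$. Write $\mathbf 1\{s=s_j\}=\langle a_j,s\rangle+c_j$ and $\Sigma_j=\operatorname{Cov}(u\mid s=s_j)$. Then*
$$\kappa\le\Big\|\sum_j\|a_j\|^2\Sigma_j\Big\|_{\rm op}.$$

*(b) Let $s$ be the top $p$ principal components of the centered input and $u$ the rest, with variances $\sigma_1^2\ge\sigma_2^2\ge\cdots$ and $\sigma_p>0$. If $s$ takes only $p+1$ values and determines $y$, then*
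$$\kappa\le\big(1-\min_j\Pr(s=s_j)\big)\,\sigma_{p+1}^2/\sigma_p^2<1.$$

*(c) Let $y=\pm1$ and $s=\Delta y$, and let $u_\pm$ have the law of $u$ given $y=\pm1$. If $\mathbb Eu_+\ne\mathbb Eu_-$, then $\kappa=\infty$. Otherwise,*
$$\kappa=\frac1{4\Delta^2}\inf_{\text{couplings}}\big\|\mathbb E(u_+-u_-)(u_+-u_-)^\top\big\|_{\rm op}.$$

These bounds use operator norms, so a single marker can erase arbitrarily many weak features. Part (b) allows $\sigma_{p+1}=\sigma_p$, so it also applies to whitened inputs.

The mechanism is clearest when $s=\Delta e_k$ for a random index $k$ that determines $y$. Draw $u_j$ independently from the law of $u$ given $k=j$, and put $R=[u_1,\dots,u_K]/\Delta$. Then $(s,Rs,y)$ has the law of $(s,u,y)$. Expanding the penalty gives
$$F(W_s,W_u,b,\theta)=\mathbb E\,F(W_s+W_uR,0,b,\theta)+\frac\lambda2\left(\|W_u\|^2-\mathbb E\|W_uR\|^2\right)-\lambda\langle W_s,W_u\mathbb ER\rangle.\tag{3}$$
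To the loss, using a weak feature is the same as adding noise to the marker's weights.

### 3.3 Training Dynamics

Training need not reach a global optimum, so we now follow the dynamics. Collect all parameters in $X=(W,b,\theta)\in\mathbb R^D$ and run noisy gradient descent in continuous time:
$$dX_t=-\nabla F(X_t)\,dt+\sqrt{2T}\,dB_t.\tag{4}$$
The noise level $T$ will be polynomially small. Some noise is necessary: in Section 2, a noiseless run with $h_+=h_-=0$ never leaves the hilltop.

We take $\lambda\in[0,1]$ and $M,\Delta\ge1$, and make two assumptions.

**(A1) Data.** There is a latent index $k\in\{1,\dots,K\}$, with $K\le p$, such that $s=\Delta e_k+z$. Given $(k,y)$, the vectors $z$ and $u$ are independent, and their projections on every unit vector have third absolute moment at most $1$.

**(A2) Model.** The function $\psi$ is $C^3$ in the preactivation and $\theta$ jointly. Its first three derivatives have operator norm at most $M$, and $F(X_0)\le M$.

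The vector $z$ holds the noise on the marker and all other input coordinates. Define
$$\delta=\min_{\phi}\Pr\big(y\ne\phi(k)\big),\qquad\alpha=\max_{k,y}\big\|\mathbb E[u\mid k,y]\big\|\le1.$$
So $\delta$ is the error rate of the shortcut, and $\alpha$ measures the linear signal in $u$. Purely nonlinear features, such as the one in Section 2, have $\alpha=0$.

Let $\nu(X)=\max\{0,-\lambda_{\min}(\nabla^2F(X))\}$ be the negative curvature of the objective. Our first lemma says that, up to small errors, weak weights grow at a given rate only where $\nu$ is $\Delta^2/K$ times larger than that rate.

**Lemma 1.** *Assume (A1) and (A2). At every $X$, with $w=\|W_u\|$,*
$$\langle W_u,\nabla_{W_u}F\rangle\ge\Big(\lambda-\frac{K\nu}{\Delta^2}\Big)w^2-5KM\left[\Big(\delta+\frac1\Delta+w\Big)w^2+\alpha w\Big(\delta+\frac{1+\lambda\|W\|+\|\nabla F\|}\Delta\Big)\right].$$

The second lemma limits the total time that the dynamics can spend at such points.

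**Lemma 2.** *Let $F:\mathbb R^D\to[0,\infty)$ have a $\rho$-Lipschitz Hessian of operator norm at most $L$. Let $a,t_*>0$ and $\Lambda\ge1$ satisfy*
$$e^{2\Lambda}>\frac{2L^3}{\rho^2T},\qquad3072\,TD\rho^2\Lambda^2\le a^3,\qquad TDL\Big(t_*+\frac{3\Lambda}a\Big)\le1.\tag{5}$$
*Then the solution of Eq. 4 satisfies*
$$\mathbb E\int_0^{t_*}\mathbf 1\{\nu(X_t)\ge a\}\,dt\le\frac{2304\,\rho^2\Lambda^3\,(F(X_0)+1)}{a^4}.$$

In our setting $\rho$ is of order $\Delta^3$, and the relevant $a$ is of order $\Delta^2$. The time available to the weak features therefore scales as $\Delta^6/\Delta^8$, whatever the model.

**Theorem 2 (Starvation Along the Trajectory).** *Assume (A1) and (A2). There are $c,C>0$, depending only on $K$ and $M$, with the following property. Fix a horizon $t_*\ge1$ and put $\mu=\lambda+1/t_*$. Suppose that $\varepsilon>0$ and*
$$\|W_u(0)\|\le\varepsilon,\qquad\varepsilon+\Big(\delta+\frac1\Delta\Big)\Big(1+\frac\alpha\varepsilon\Big)\le c\mu,\qquad0<T\le c\Big(\frac\varepsilon{D\Delta t_*}\Big)^4.\tag{6}$$
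*Then*
$$\Pr\Big(\sup_{t\le t_*}\|W_u(t)\|>12\varepsilon\Big)\le\frac C{\Delta^2}\left(\frac{\log^3(1/T)}{\mu^3}+\frac{\alpha^2}{\mu\varepsilon^2}\right).\tag{7}$$

The marker needs no head start: its weights may begin at zero or point the wrong way. The number of parameters enters only through the condition on $T$, and hence only logarithmically in Eq. 7. Time is measured at unit learning rate, so the delay is additional to the smaller step size that a large $\Delta$ would force in discrete time.

Assumption (A2) covers smooth networks of any depth with a $\tanh$ first layer and a smooth loss, as long as $\theta$ stays in a fixed ball. To see this, compose $\theta$ with a smooth, compactly supported map that is the identity on that ball. If $\theta$ has its own weight decay, the bound $\sup_tF(X_t)\le F(X_0)+2$ from the proof keeps it in such a ball.

### 3.4 Spectral Decoupling

SD uses the loss $\log(1+e^{-yf})+\frac\gamma2f^2$ with $\gamma>0$ and $\lambda=0$. Thm. 2 applies to it directly. Unlike cross-entropy, this loss attains its minimum, which lets starvation last forever.

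**Theorem 3 (Starved Solutions Are Traps).** *Let $s=\Delta e_k$ with $\Delta>0$, and let $k$ determine $y$. Suppose that $u$ is bounded, $\mathbb E[u\mid k]=0$, and $\psi$ is real analytic. Suppose also that either $\lambda=0$ or $\|\sum_j\Sigma_j\|_{\rm op}\le\Delta^2$.*

*Assume that gradient flow from a point $X_0$ with $W_u=0$ converges to a local minimum of $F$ restricted to $\{W_u=0\}$. Then for every $\varepsilon>0$, all gradient flows started close enough to $X_0$ satisfy $\sup_{t\ge0}\|W_u(t)\|\le\varepsilon$.*

Under SD, the convergence hypothesis holds whenever the run from $X_0$ converges to a network with optimal logits. No condition on feature strength is needed. Cross-entropy can behave differently.

**Proposition 2 (Reversal).** *Take the data of Section 2 with $\Delta>0$, and the network $f=h_1+h_2^2$, where $h=Wx+b$. Let $v$ be the weight of $h_2$ on $u$. Start gradient flow with $\lambda=0$ from $v=\varepsilon\in(0,1]$, with all other parameters zero.*

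*(a) Under cross-entropy, $v\to\infty$. The ratio of the weak feature's contribution to the marker's contribution in the positive logit tends to infinity.*

*(b) Under SD, $0<v(t)\le\varepsilon\exp\big(4\sqrt{1+3/\gamma}\,/\Delta^2\big)$ for all $t\ge0$.*

## 4 Worked Examples

The examples below are consequences of the theorems. We report no numerical experiments.

### 4.1 Parity with a label bit

Let $u$ be uniform on $\{\pm1\}^q$, let $y=u_1\cdots u_j$ with $j\ge2$, and let $s=\Delta y$. Couple the two classes by flipping one of the first $j$ bits at random. This gives operator norm $4/j$ in Prop. 1(c). No coupling does better, since the trace over those $j$ coordinates is at least $4$.

Hence $\kappa=1/(j\Delta^2)$. A single bit of amplitude above $1/\sqrt j$ erases the parity from every optimal model, and this threshold is sharp.

### 4.2 Finite training sets

Eq. 3 also holds for the empirical distribution of a training set. At a minimizer, its last two terms must have a nonpositive sum. For $\lambda>0$ and $\|\mathbb ERR^\top\|_{\rm op}<1$, this gives
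$$\|W_u\|\le\frac{2\|\mathbb ER\|_{\rm op}}{1-\|\mathbb ERR^\top\|_{\rm op}}\,\|W_s\|.$$
If $\mathbb E[u\mid k]=0$ in the population, then $\mathbb ER$ is only the sampling error of $K$ means, divided by $\Delta$. The bound does not depend on the capacity of the network.

### 4.3 High-dimensional inputs with color bias

A background color affects a constant fraction of the pixels, so it has $\Delta\asymp\sqrt d$. Fix the model and the dimension $q$ of the weak feature. Initialize all first-layer weights at the usual scale $O(d^{-1/2})$, and let $T$ be a sufficiently small inverse power of $d$. With probability tending to one, Thm. 2 gives the following bounds.

| Weak feature | Weight decay | Shortcut error | Bound on $\Vert W_u\Vert$ | Valid up to time |
|---|---|---|---|---|
| $\alpha=0$ | none | $\delta\le d^{-1/3}$ | $O(d^{-1/2})$ | $o(d^{1/3}/\log d)$ |
| any $\alpha$ | none | $\delta\le d^{-1/2}$ | $O(d^{-1/4})$ | $o(d^{1/4})$ |
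| $\alpha=0$ | fixed $\lambda>0$ | $\delta\le c\lambda/2$ | $O(d^{-1/2})$ | any fixed power of $d$ |

In the last row, the shortcut may err on a constant fraction of the examples while $u$ never errs. That row holds already for $\log^{3/2}d\ll\Delta\le\sqrt d$. For comparison, the neuron of Section 2 learns its feature in time $O(\log d)$ when the marker is absent.

## 5 Related Work and Discussion

**On starvation and simplicity bias.** The theorem of [14] concerns singular directions of fixed tangent features and gives the sign of a derivative. Our features are input directions, and the representation is learned.

Reliance on a linear feature has been proved for one-hidden-layer networks under various data assumptions [17, 10, 11]. Morwani et al. [11] ask for extensions to deeper networks and other architectures. The closest dynamical result is by LaBonte and Muthukumar [8]. They treat a two-layer ReLU network with logistic loss and an XOR feature, over the logarithmic time in which XOR alone would be learned [4]. Thm. 2 covers all smooth models and all weak-feature laws in (A1), over polynomial times. It does not contain their result, which handles ReLU, minibatch SGD and a shortcut of unit amplitude.

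**On loss choice.** Puli et al. [15] show that losses favoring uniform margins remove shortcuts in a linear task. For linear models, logit penalties are related to Fisher's discriminant [2] and to whitening [5]. Lim et al. [9] find that a preference for strong features can survive SD in linear networks.

Our results do not dispute the experiments of [14]. Their two-moons shortcut is continuous with a small margin, and is covered by neither Prop. 1 nor Thm. 2. Their decoupling identity fixes the training logits, but it does not determine which inputs a feature-learning network uses to produce them.

**On the proof techniques.** Networks and kernel models are known to discard *irrelevant* Gaussian directions [12, 16]. Closest to our work, Tsikouras et al. [19] use Stein's lemma and the curvature in a trainable bias to remove such directions at second-order stationary points of general architectures. Lemma 1 is a counterpart for non-Gaussian, predictive features, with the marker weights in place of their bias. Its factor $\Delta^2$ is what allows control of the whole trajectory.

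Lemma 2 adapts the coupling and "improve or localize" arguments of Jin et al. [6] to occupation times. Thm. 1 follows the pattern of Blackwell's comparison of experiments [3], with random affine contractions in place of garblings. The infimum in Prop. 1(c) is a squared subspace robust Wasserstein distance [13].

**On what a remedy must change.** Where our hypotheses hold, no change of per-example loss removes starvation. A remedy has to leave the setting of Eq. 1 or Eq. 4. It could perturb the inputs, penalize input gradients, couple different examples, share first-layer weights, or change the geometry of the penalty and the optimizer.

Thm. 2 itself needs a smooth model, a strong marker and the conditional independence in (A1), so it is a statement about population training. We do not know whether its time exponents are optimal.

## 6 Conclusion

One ratio computed from the data decides whether weak features are starved at the optimum of every model with a dense first layer. A strong marker also starves them during training, because it quickly removes the negative curvature that they need in order to grow. Neither effect depends on cross-entropy, and penalizing the logits can make starvation permanent.

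## A Proofs of the Theorems and Lemmas

### A.1 Thm. 1 Exact Criterion

**(a)** Fix $t>\kappa$ and a simulator with $\mathbb EPP^\top\preceq\operatorname{diag}(I,tI)$. Given $(W,b,\theta)$, consider the random network with weights $(WP,0)$, bias $Wr+b$, and the same $\theta$. Its preactivation is $W(Ps+r)+b$, so its expected loss equals that of the original network. Moreover,
$$\mathbb E\|WP\|^2=\operatorname{tr}\big(W\,\mathbb E[PP^\top]\,W^\top\big)\le\|W_s\|^2+t\|W_u\|^2.$$
Each realization has objective at least $F_s$. Therefore $F_s\le F(W,b,\theta)-\frac\lambda2(1-t)\|W_u\|^2$. Letting $t\downarrow\kappa$ proves Eq. 2.

**(b)** Equip the finite signed measures on the space of examples with the weak topology induced by bounded continuous functions. Define
$$\mathcal C=\big\{\big(\operatorname{law}(Ps+r,y),\,\Gamma\big):\ (P,r)\text{ independent of }(x,y),\ \ \Gamma=\Gamma^\top\succeq\mathbb EPP^\top\big\}.$$
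Mixing the laws of $(P,r)$ shows that $\mathcal C$ is convex.

We check that $\mathcal C$ is closed. The probability measures form a closed metrizable subset, so it suffices to consider a sequence $(Q_n,\Gamma_n)\to(Q,\Gamma)$ in $\mathcal C$. The matrices $P_n$ are tight, because $\mathbb E\|P_n\|^2\le\operatorname{tr}\Gamma_n$. Both $P_ns$ and $P_ns+r_n$ are then tight, and so is $r_n$. Along a subsequence, $(P_n,r_n)$ converges in law to some $(P,r)$, which we take independent of $(x,y)$. Then $Q=\operatorname{law}(Ps+r,y)$. Fatou's lemma gives $\mathbb E\|P^\top v\|^2\le v^\top\Gamma v$ for all $v$, so $(Q,\Gamma)\in\mathcal C$.

Since $\kappa>1$, the point $(\operatorname{law}(x,y),I_d)$ is not in $\mathcal C$. By the Hahn–Banach theorem, there are a bounded continuous $\varphi$ and a symmetric matrix $N$ such that
$$\mathbb E\varphi(x,y)+\operatorname{tr}N<\inf_{(Q,\Gamma)\in\mathcal C}\Big(\int\varphi\,dQ+\operatorname{tr}(N\Gamma)\Big).\tag{8}$$
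Any positive semidefinite matrix may be added to $\Gamma$, so $N\succeq0$. Adding a small positive multiple of $I$ to $N$ preserves Eq. 8, because $\Gamma\succeq0$. We may thus assume $N\succ0$. Adding a constant to $\varphi$, we may also assume $\sum_ye^{-\varphi(x,y)}\le\frac12$ for all $x$.

Put $m=d$, $W^\circ=(2N/\lambda)^{1/2}$ and $\psi(h,y)=\varphi\big((W^\circ)^{-1}h,y\big)$. This is the cross-entropy of a head that gives probability $e^{-\psi(h,y)}$ to class $y$ and the remainder to a spare class.

The left side of Eq. 8 is the objective at weights $W^\circ$ and zero bias. Any parameters with $W_u=0$ can be written as $W_s=W^\circ P$ and $b=W^\circ r$, with $(P,r)$ deterministic. Their objective is $\mathbb E\varphi(Ps+r,y)+\operatorname{tr}(NPP^\top)$, which is at least the right side of Eq. 8. Hence $\inf F<F_s$. ∎

### A.2 Prop. 1 Categorical Shortcuts

**(a)** Draw $u_j$ independently from the law of $u$ given $s=s_j$. The affine map
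$$s\mapsto\Big(s,\ \sum_j(\langle a_j,s\rangle+c_j)\,u_j\Big)$$
is a simulator. Since the $u_j$ are independent and centered, it has $\mathbb EPP^\top=\operatorname{diag}\big(I,\sum_j\|a_j\|^2\Sigma_j\big)$.

**(b)** The covariance of $s$ is nonsingular, so its $p+1$ values are affinely independent. Each indicator $\mathbf 1\{s=s_j\}$ is affine in $s$, and is therefore uncorrelated with $u$. This gives $\mathbb E[u\mid s]=0$. With $\pi_j=\Pr(s=s_j)$,
$$\pi_j(1-\pi_j)=a_j^\top\operatorname{Cov}(s)\,a_j\ge\sigma_p^2\|a_j\|^2.$$
Now apply (a), using $\sum_j\pi_j\Sigma_j=\operatorname{Cov}(u)\preceq\sigma_{p+1}^2I$.

**(c)** A pair $(P,r)$ is a simulator exactly when $r\pm\Delta P$ has the law of $(\pm\Delta,u_\pm)$ for both signs. So simulators correspond to couplings, with $P=\big(1,(u_+-u_-)/(2\Delta)\big)$.

The top-left entry of $\operatorname{diag}(1,tI)-\mathbb EPP^\top$ is zero. This matrix is therefore positive semidefinite exactly when $\mathbb E(u_+-u_-)=0$ and its lower block is positive semidefinite. ∎

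### A.3 Lemma 1 Growth Requires Curvature

By (A1) and Minkowski's inequality in $L^{3/2}$, applied to the sum over rows, every matrix $A$ of the appropriate size satisfies
$$\mathbb E\big[\|Au\|^3\mid k,y\big]\le\|A\|^3,\qquad\mathbb E\big[\|Az\|^3\mid k,y\big]\le\|A\|^3.\tag{9}$$
These bounds and (A2) justify differentiating $F$ three times under the expectation.

Write $h=Wx+b$ and $\pi_j=\Pr(k=j)$. Let $g_{ky}$ and $H_{ky}$ be the conditional means of $\nabla_h\psi(h)$ and $\nabla_h^2\psi(h)$ given $(k,y)$. Let $g_k$ and $H_k$ be their means given $k$ alone. Two labels drawn independently given $k$ differ with probability at most $2\delta$, so
$$\mathbb E\|g_{ky}-g_k\|\le4M\delta,\qquad\mathbb E\|H_{ky}-H_k\|_{\rm op}\le4M\delta.\tag{10}$$

*Marker directions.* Move $W_s$ in the direction $ve_j^\top$, where $\|v\|=1$ and $j\le K$. This moves $h$ by $v(\Delta\mathbf 1\{k=j\}+z_j)$. The first and second derivatives of $F$ in this direction are
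$$\lambda\langle v,W_se_j\rangle+\pi_j\Delta\langle v,g_j\rangle+\mathbb E\big[z_j\langle v,\nabla_h\psi\rangle\big],$$
$$\lambda+\pi_j\Delta^2v^\top H_jv+\mathbb E\big[(2\Delta\mathbf 1\{k=j\}z_j+z_j^2)\,v^\top\nabla_h^2\psi\,v\big].$$
The first is at most $\|\nabla F\|$, and the second is at least $-\nu$. Since $v$ is arbitrary,
$$\pi_j\|g_j\|\le\frac{M+\lambda\|W\|+\|\nabla F\|}\Delta,\qquad\pi_jH_j\succeq-\Big(\frac\nu{\Delta^2}+\frac{4M}\Delta\Big)I.\tag{11}$$

*Weak direction.* Put $\bar u=\mathbb E[u\mid k,y]$ and $\xi=W_u(u-\bar u)$. Then
$$\langle W_u,\nabla_{W_u}F\rangle=\lambda w^2+\mathbb E\langle W_u\bar u,g_{ky}\rangle+\mathbb E\langle\xi,\nabla_h\psi(h)\rangle.$$
By Eqs. 10 and 11, the middle term is at least
$$-\alpha w\Big(4M\delta+\frac{K(M+\lambda\|W\|+\|\nabla F\|)}\Delta\Big).$$

For the last term, condition on $(k,y)$. The vector $\xi$ is centered and independent of $h^\circ=h-\xi$. By Eq. 9, its norm has second moment at most $w^2$ and third moment at most $8w^3$.

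Expand $\nabla_h\psi$ around $h^\circ$. The constant term contributes zero, and the remainder contributes at most $4Mw^3$ in absolute value. In the linear term, independence lets us replace $\nabla_h^2\psi(h^\circ)$ by its conditional mean, which is within $Mw$ of $H_{ky}$. Hence
$$\mathbb E\langle\xi,\nabla_h\psi(h)\rangle\ge\mathbb E\,\xi^\top H_{ky}\xi-5Mw^3\ge-\Big(\frac{K\nu}{\Delta^2}+\frac{4KM}\Delta+4M\delta\Big)w^2-5Mw^3,$$
again by Eqs. 10 and 11. Adding the three terms proves the lemma. ∎

### A.4 Lemma 2 Time Spent at Negative Curvature

We may assume $a\le L$, since $\nu\le L$. Set
$$\tau=\frac{3\Lambda}a,\qquad r=\frac a{4\rho\sqrt\Lambda},\qquad\zeta=\sqrt{\frac T{8L}}.$$
The first condition in Eq. 5 gives $\zeta e^\Lambda>L/(2\rho)\ge2r$.

In Steps 1–3, start the process at a point $\bar X$ with $\nu(\bar X)\ge a$. Let $H=\nabla^2F(\bar X)$, let $v$ be a unit eigenvector for its least eigenvalue, and let $\mathcal B$ be the closed ball of radius $r$ around $\bar X$.

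*Step 1: two nearby paths cannot both stay.* Consider two solutions driven by the same noise path, whose starting points differ by $\zeta v$. Suppose that both stay in $\mathcal B$ for time $2\Lambda/a$. Their difference $Y$ satisfies $\dot Y=-(H+E_t)Y$, with $\|E_t\|_{\rm op}\le\rho r$.

Put $n=Y/\|Y\|$, $\omega=n^\top Hn$ and $g=Hn-\omega n$. Then
$$\dot\omega=-2\|g\|^2-2\langle g,E_tn\rangle\le(\rho r)^2/2.$$
Since $\omega(0)\le-a$, we have $\omega\le-a+a/16$ throughout. Consequently,
$$\frac d{dt}\log\|Y\|\ge-\omega-\rho r\ge a/2.$$
At time $2\Lambda/a$ this gives $\|Y\|\ge\zeta e^\Lambda>2r$, a contradiction.

*Step 2: the process leaves with constant probability.* On $[0,1/L]$, the process $X_t+tL\zeta v$ solves Eq. 4 with its drift changed by at most $2L\zeta$. By Girsanov's theorem, its relative entropy with respect to $X$ is at most $(2L\zeta)^2/(4TL)=1/8$. By Pinsker's inequality, the laws of $X_{1/L}$ and $X_{1/L}+\zeta v$ are within $1/4$ in total variation.

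Condition on the noise increments after time $1/L$, which are independent of $X_{1/L}$. Let $\mathcal S$ be the set of starting points whose paths under this noise stay in $\mathcal B$ for time $2\Lambda/a$. By Step 1,
$$\Pr(X_{1/L}\in\mathcal S)+\Pr(X_{1/L}+\zeta v\in\mathcal S)\le1.$$
Thus $\Pr(X_{1/L}\in\mathcal S)\le5/8$. Since $1/L+2\Lambda/a\le\tau$, the process leaves $\mathcal B$ by time $\tau$ with probability at least $3/8$.

*Step 3: leaving dissipates energy.* Doob's inequality and Eq. 5 give
$$\Pr\Big(\sup_{t\le\tau}\sqrt{2T}\|B_t\|>r/2\Big)\le\frac{8TD\tau}{r^2}\le\frac18.$$
So $\int_0^\tau\|\nabla F\|\,dt\ge r/2$ with probability at least $1/4$. By Cauchy–Schwarz,
$$\mathbb E\int_0^\tau\|\nabla F(X_t)\|^2dt\ge\frac{r^2}{16\tau}.\tag{12}$$

*Step 4: counting.* Return to the process started at $X_0$. Itô's formula and $F\ge0$ give
$$\mathbb E\int_0^{t_*+\tau}\|\nabla F(X_t)\|^2dt\le F(X_0)+TDL(t_*+\tau)\le F(X_0)+1.\tag{13}$$
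Let $S_1$ be the first time at which $\nu\ge a$, and let $S_{j+1}$ be the first such time at or after $S_j+\tau$. Let $N$ count the $S_j\le t_*$.

The intervals $[S_j,S_j+\tau)$ with $j\le N$ are disjoint and cover $\{t\le t_*:\nu(X_t)\ge a\}$. The strong Markov property and Eqs. 12 and 13 give $\mathbb EN\le16\tau(F(X_0)+1)/r^2$. Multiplying by $\tau$ proves the lemma, since $16\tau^2/r^2=2304\rho^2\Lambda^3/a^4$. ∎

### A.5 Thm. 2 Starvation Along the Trajectory

All constants below depend only on $K$ and $M$. Take $c\le1/4$. Since $\mu\le2$, Eq. 6 gives $\varepsilon\le1$ and $\Lambda:=\log(1/T)\ge1$.

*Step 1: the curvature budget.* By Eq. 9, a unit change of $X$ changes $(h,\theta)$ by at most $\sqrt{(\Delta+1)^2+3}\le3\Delta$ in $L^3$. By Hölder's inequality, we may take $L=10M\Delta^2$ and $\rho=27M\Delta^3$ in Lemma 2. Put $a_0=\mu\Delta^2/(2K)$. Then
$$\frac{L^3}{\rho^2}\le2M,\qquad\frac{\rho^2}{a_0^3}=\frac{5832K^3M^2}{\mu^3},\qquad\frac L{a_0}=\frac{20KM}\mu.$$
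Also $1/\mu\le t_*$ and $T\Lambda^2\le9T^{3/4}\le9c^{3/4}(D\Delta t_*)^{-3}$. For small $c$, Eq. 5 therefore holds for every $a\ge a_0$.

Define
$$Z_t=\frac K{\Delta^2}\int_0^t\big(\nu(X_{t'})-a_0\big)_+\,dt'.$$
Integrating Lemma 2 over $a\ge a_0$ gives $\mathbb EZ_{t_*}\le C\Lambda^3/(\mu^3\Delta^2)$.

*Step 2: a good event.* Let $N_t$ be the $W_u$-component of $\sqrt{2T}B_t$. With a constant $C_1$ fixed in Step 3, consider the events

1. $Z_{t_*}\le1$;
2. $\sup_{t\le t_*}F(X_t)\le F(X_0)+2$;
3. $\sup_{t\le t_*}\|N_t\|\le c\mu\varepsilon^2$;
4. $\dfrac{2C_1^2\alpha^2}{\mu\Delta^2}\displaystyle\int_0^{t_*}\|\nabla F\|^2dt\le\varepsilon^2$.

By Markov's inequality, Step 1 and Eq. 13, events 1 and 4 fail with probability at most $C\Lambda^3/(\mu^3\Delta^2)$ and $C\alpha^2/(\mu\Delta^2\varepsilon^2)$, respectively.

By Itô's formula, the drift of $e^{F(X_t)/T}$ is $e^{F/T}\operatorname{tr}\nabla^2F$. So $e^{F(X_t)/T-DLt}$ is a nonnegative supermartingale. Since $TDLt_*\le1$, event 2 fails with probability at most $e^{-1/T}\le T\le\Delta^{-2}$.

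By Doob's inequality and Eq. 6, event 3 fails with probability at most
$$\frac{2TDt_*}{(c\mu\varepsilon^2)^2}\le\frac2{c\Delta^4}.$$
For large enough $C$, the total failure probability is bounded by the right side of Eq. 7. From now on, assume that all four events hold.

*Step 3: a pathwise bound.* The path $U_t=W_u(t)-N_t$ is continuously differentiable, and
$$\tfrac12\tfrac d{dt}\|U\|^2=-\langle W_u,\nabla_{W_u}F\rangle+\langle N,\nabla_{W_u}F\rangle.$$
Consider a time $t\le t_*$ at which $\varepsilon\le\|U\|\le11\varepsilon$. Event 3 gives $w\le12\varepsilon$ and $\big|w^2-\|U\|^2\big|\le23c\mu\varepsilon^2$. We also have
$$\frac{K\nu}{\Delta^2}\le10KM,\qquad\lambda\|W\|\le\sqrt{2(M+2)},\qquad\|\nabla_{W_u}F\|\le M+12.$$
These follow from $\nu\le L$, event 2 and Eq. 9, respectively. Lemma 1 and Eq. 6 now yield
$$\tfrac12\tfrac d{dt}\|U\|^2\le\Big(\frac{K\nu}{\Delta^2}-\lambda\Big)\|U\|^2+C_1c\mu\varepsilon^2+\frac{C_1\alpha\varepsilon\|\nabla F\|}\Delta,$$
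where $C_1$ does not depend on $c$.

Choose $c\le1/(4C_1)$, and bound the last term by $\mu\varepsilon^2/4+C_1^2\alpha^2\|\nabla F\|^2/(\mu\Delta^2)$. Using $\varepsilon\le\|U\|$, $K\nu/\Delta^2\le\mu/2+\dot Z$ and $\mu-\lambda=1/t_*$, we obtain
$$\tfrac d{dt}\|U\|^2\le2\Big(\frac1{t_*}+\dot Z\Big)\|U\|^2+\frac{2C_1^2\alpha^2\|\nabla F\|^2}{\mu\Delta^2}.$$

Suppose that $\|U\|$ first reaches $11\varepsilon$ at some time up to $t_*$. Apply Grönwall's inequality from the last earlier time at which $\|U\|=\varepsilon$. Events 1 and 4 give $121\varepsilon^2\le2e^4\varepsilon^2$, which is false. Hence $\|U_t\|<11\varepsilon$ and $\|W_u(t)\|\le12\varepsilon$ for all $t\le t_*$. ∎

### A.6 Thm. 3 Starved Solutions Are Traps

We use the following theorem of Absil and Kurdyka [1]: a local minimum of a real analytic function is a Lyapunov stable equilibrium of its gradient flow. Here $F$ is analytic, because $\psi$ is analytic and $x$ is bounded.

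The subspace $\{W_u=0\}$ is invariant under the flow, since $\mathbb E[u\mid k]=0$. Let $X^*$ be the limit of the flow from $X_0$.

In Eq. 3 we have $\mathbb ER=0$ and $\mathbb ERR^\top=\sum_j\Sigma_j/\Delta^2$. Under either hypothesis on $\lambda$, therefore,
$$F(W_s,W_u,b,\theta)\ge\mathbb E\,F(W_s+W_uR,0,b,\theta).$$
Since $R$ is bounded, the right side is at least $F(X^*)$ for all parameters near $X^*$. So $X^*$ is a local minimum of the full objective, and is stable.

Choose an open neighborhood of $X^*$ from which no flow leaves the $\varepsilon$-ball around $X^*$. The flow from $X_0$ lies in this neighborhood at some finite time. By continuous dependence on initial conditions, so do all flows started close enough to $X_0$, and they keep $\|W_u\|\le\varepsilon$ until then. ∎

### A.7 Prop. 2 Reversal

Write the loss as $\ell(yf)$. Consider the subspace on which $h_1$ has no weight on $u$ and $h_2=vu$. There the logit takes a constant value $f_\pm$ on each class. Since $\mathbb E[u\mid y]=0$, the gradient normal to this subspace vanishes, so the flow stays in it.

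Put $J_\pm(t)=-\frac12\int_0^t\ell'(\pm f_\pm)\,dt'$ and $A=\Delta^2+1$. Integrating the flow, the marker weights of $h_1$ are $(\Delta J_+,-\Delta J_-)$ and its bias is $J_+-J_-$. Moreover,
$$v=\varepsilon e^{2J_+},\qquad f_+=AJ_+-J_-+v^2,\qquad f_-=J_+-AJ_-.$$

**(a)** Under cross-entropy, both $J_\pm$ increase. If $J_+$ were bounded, then $f_+$ would be bounded above, and $\dot J_+$ would be bounded below by a positive constant. This is a contradiction, so $J_+\to\infty$. The weak feature contributes $\varepsilon^2e^{4J_+}$ to $f_+$, while the marker contributes $\Delta^2J_+$. Their ratio tends to infinity.

**(b)** Under SD, the objective never exceeds its initial value, which is at most $\log2+\gamma/4$. Hence $|f_\pm|\le G:=\sqrt{1+3/\gamma}$. It follows that
$$(A-1/A)J_++v^2=f_+-f_-/A\le2G.$$
Since $A-1/A\ge\Delta^2$, we get $J_+\le2G/\Delta^2$, and therefore $v\le\varepsilon e^{4G/\Delta^2}$. ∎
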